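# An All-or-Nothing Law for Topic Labels in Text Networks with Sparse Random Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topic labels split a text network into layers. We ask how much the labels reveal about the latent positions shared by the layers when each topic interests only a small, unknown group of nodes. We study the preferential latent space model with $n$ nodes, $K$ topics and a common baseline edge probability $\rho$. Positions are independent and uniform on a sphere of fixed dimension. Preferences are independent, take finitely many values, and are nonzero with probability $q$. These laws are known, $\rho$ and $q$ are polynomially small, $nq$ is polynomially large, and $K$ is at most polynomial.

We find a sharp threshold $n\rho q\,\Gamma=\log(1/q)$, where $\Gamma$ is explicit and does not depend on $K$. Below it, the unlabelled edge counts retain a fraction $1-o(1)$ of the Fisher information about a position. They also attain the exact asymptotic Bayes risk when $\log^3n\le Kn\rho q^4\le n/\log^2n$. Above it, the information is larger by a factor $q^{-2}$, up to a logarithm. For $C\log n/q\le K\le q^{-2}$, the risk is then within a logarithm of that of an oracle who knows every preference. A second transition is computational. Polynomial estimators of degree at most $1/\rho-1$ obey the same lower bound as count-based estimators when $n\rho q^2\le c$, whereas a polynomial-time method attains our near-oracle bound when $n\rho q^2\ge C\log n$.

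## 1 Introduction

Latent space models describe a network by giving each node an unobserved position (Hoff, Raftery and Handcock, 2002; Ma, Ma and Yuan, 2020). In many networks the edges are documents, such as emails or contracts. An analyst can count the documents exchanged by each pair, or can also record what they are about. The case for the second choice is that content should help to locate the nodes.

Zhang, Cai, Li, Niu and Zhang (2024) turned this idea into the preferential latent space model (PLSM). Each topic forms a layer, all layers share the positions $U$, and a sparse matrix $W$ records who is interested in what. They proved that projected gradient descent converges when started near the true parameters. Their theorem does not say when the data can supply such a start, or how much the labels improve on the counts.

Sparsity makes both questions delicate. The informative edges of a layer lie inside the small audience of its topic, and that audience is hidden among baseline edges. One might expect every layer to offer a weak hint about its audience, and many hints to add up to a real gain.

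We show that this does not happen when positions and sparse preferences are drawn independently and the baseline is common to all nodes (Assumptions 1 and 2). Let $q$ be the probability that a node prefers a topic, and let $\rho$ be the baseline edge probability. There are three regimes.

1. If $n\rho q\,\Gamma\le(1-\delta)\log(1/q)$, the labels add a vanishing fraction to the Fisher information in the counts, for every number of topics considered. Near the threshold, consistent estimation needs about $q^{-3}$ topics.
2. If $n\rho q\,\Gamma\ge(1+\delta)\log(1/q)$, about $q^{-1}$ topics suffice, as they would if $W$ were known. While $n\rho q^2\le c$, however, low-degree polynomial estimators need as many topics as if the labels had been discarded.
3. If $n\rho q^2\ge C\log n$, about $q^{-1}$ topics suffice in polynomial time.

Numbers of topics in this list are given up to logarithmic factors.

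Two ingredients drive the lower bounds. The first is an expansion of the law of one node's edges given the rest of a layer, valid all the way to the threshold. It shows that the score for a position is asymptotically linear in the counts. The second is a van Trees inequality for polynomial estimators. It gives a lower bound with an explicit leading constant even where such estimators may be consistent.

Tian, Sun and He (2024) obtained oracle rates for shared positions in heterogeneous networks. Liu, Xu and Zhang (2026) and Xie and Huang (2026) developed inference for multilayer latent space models. These works do not address a latent term confined to a small hidden set in each layer. Lei, Zhang and Zhu (2024) found a computational gap in multilayer block models, caused by unknown signs of the layers.

For a single homogeneous hidden community, the information threshold is due to Arias-Castro and Verzelen (2014) for detection and to Hajek, Wu and Xu (2017) for recovery. Our threshold extends their formula. Densest-subgraph criteria appear in Mossel, Niles-Weed, Sohn, Sun and Zadik (2023). All-or-nothing transitions for sparse signals were proved by Reeves, Xu and Zadik (2019) and by Barbier, Macris and Rush (2020). In that literature, "nothing" means that a vanishing fraction of the sparse signal is recovered. This is too weak here, since the sparse signal is a nuisance parameter and a vanishing fraction could be amplified by pooling polynomially many layers.

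Low-degree lower bounds for estimation originate with Schramm and Wein (2022). Our certificate adapts the orthogonal expansion of Sohn and Wein (2025), but uses it to represent a score. Other borrowed tools are credited where they are used.

Section 2 specifies the model, Section 3 gives the estimators, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the supplement that follows.

## 2 Preferential Latent Space Model with Sparse Preferences

We first fix notation. Write $[n]=\{1,\dots,n\}$, and let $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ be the Euclidean, operator and Frobenius norms. For $S\subset[n]$, $I_S$ is the coordinate projection onto $S$. The divergence between two Bernoulli laws is $\mathrm{kl}(\cdot,\cdot)$, and $a_n\sim b_n$ means $a_n/b_n\to1$. An event holds *with high probability* (w.h.p.) if, for each fixed $b$, its constants can be chosen so that it fails with probability at most $n^{-b}$ for large $n$.

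Node $i$ has a position $u_i\in\mathbb S^{d-1}$ and preferences $W_{ik}\ge0$. Put $g_{ij}=u_i^\top u_j$ and $g=g_{12}$. Given $(U,W)$, the edges $Y^{(k)}_{ij}$, for $i<j$ and $k\in[K]$, are independent Bernoulli variables with means $P_{ij}^{(k)}$, where
$$
\operatorname{logit}P^{(k)}_{ij}=\operatorname{logit}\rho+W_{ik}W_{jk}\,g_{ij}.\tag{1}
$$
This is the PLSM with equal baseline effects and one observation per pair and topic. Discarding the labels leaves the counts $A=\sum_kY^{(k)}$.

**Assumption 1.** All $u_i$ and $W_{ik}$ are independent. Each $u_i$ is uniform on $\mathbb S^{d-1}$, with $d\ge2$. Each $W_{ik}$ equals $0$ with probability $1-q$ and equals $w_a$ with probability $qp_a$, for $a\in[m]$. The distinct levels $w_a>0$, the probabilities $p_a>0$ and the dimension $d$ are fixed. All these quantities, including $\rho$ and $q$, are known.

**Assumption 2.** For a fixed $c_0>0$,
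$$n^{-1+c_0}\le q\le n^{-c_0},\qquad n^{-1/c_0}\le\rho\le n^{-c_0},\qquad K\le n^{1/c_0}.$$

Both assumptions hold throughout, and $n$ is large. Constants $c,C$ may depend on the fixed quantities and on the margin $\delta>0$ used below. Define
$$
s=nq,\qquad \lambda=n\rho q^2,\qquad J=Kn\rho q^4,\qquad J^*=Kn\rho q^2,\qquad L=\log(1/q).
$$
Thus $s$ is the expected size of an audience.

To define the threshold, let $h(t)=t\mathrm e^t-\mathrm e^t+1\ge0$ and $H_{ab}=E\,h(w_aw_bg)$. For $B\subset[m]$ put
$$p(B)=\sum_{a\in B}p_a,\qquad G(B)=\frac12\sum_{a,b\in B}p_ap_bH_{ab},$$
and set
$$
\Gamma=\max_{B\ne\emptyset}\frac{G(B)}{p(B)},\qquad \tau=\frac{n\rho q\,\Gamma}{\log(1/q)}.\tag{2}
$$
The set function $G-\Gamma p$ is supermodular and nonpositive, so the union $B^*$ of all maximizers is a maximizer. The nodes whose level lies in $B^*$ form the *core* of an audience. With one level, the core is the whole audience and $\Gamma=H_{11}/2$.

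Averaging over the preferences gives
$$
\bar P_{ij}=E[P^{(k)}_{ij}\mid U]=\rho+\rho q^2f(g_{ij}),\qquad
f(t)=\sum_{a,b}p_ap_b\frac{\mathrm e^{w_aw_bt}}{1-\rho+\rho\,\mathrm e^{w_aw_bt}}-1.
$$
On $[-1,1]$ we have $f'\asymp1$. Let $\iota=E[f'(g)^2(1-g^2)]\asymp1$.

Positions are identified only up to an orthogonal transformation, so we estimate inner products. For data $\mathcal D$ equal to $A$, $Y$ or $(Y,W)$, define
$$
\mathcal R(\mathcal D)=\inf_FE\{F(\mathcal D)-g\}^2,\qquad
\mathcal I(\mathcal D)=E\,|\nabla_1\log \mathrm{pr}(\mathcal D\mid U)|^2,
$$
where $\nabla_i$ is the spherical gradient in $u_i$. By exchangeability, $\mathcal R$ is also the optimal mean squared error per off-diagonal entry of $UU^\top$. Ignoring the data gives risk $1/d$.

## 3 Estimation

For a symmetric $n'\times n'$ matrix $\mathsf T$, let $\mathsf H=I-11^\top/n'$. Let $\mathrm{Spec}(\mathsf T)$ be $\sqrt{n'/d}$ times the matrix of the top $d$ eigenvectors of $\mathsf{HTH}$. This is a version of the harmonic embedding of Araya and De Castro (2019). Ties are broken by relabelling the nodes uniformly at random, independently for each layer. Estimates of $g$ are clipped to $[-1,1]$.

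**Algorithm 1 (counts only).** Set $\mathsf T_{ij}=(A_{ij}-K\rho)/(K\rho q^2)$ for $i\neq j$, and $\mathsf T_{ii}=0$.

1. The *spectral estimate* of $g$ is the inner product of the first two rows of $\mathrm{Spec}(\mathsf T)$.
2. For the *refined estimate*, apply $\mathrm{Spec}$ to the submatrix on nodes $3,\dots,n$, and call its rows $\tilde u_j$. Let $\Psi(v,x)=f(v^\top x)\omega(x)$, where $\omega$ is a smooth, radial, compactly supported function equal to one on $|x|\le2$. For $i=1,2$, let $\hat u_i$ maximize
$$
\mathcal C_i(v)=\frac1{n-2}\sum_{j\ge3}\Big\{\mathsf T_{ij}\Psi(v,\tilde u_j)-\tfrac12\Psi(v,\tilde u_j)^2\Big\}
$$
over a $1/n$-net of the sphere. Output $\hat u_1^\top\hat u_2$.

The second algorithm uses the labels. A *configuration* is a family $x=(x_i)_{i\le n}$ in $\mathbb R^d$ with $|x_i|\in\{0,w_1,\dots,w_m\}$. For a pair $e=\{i,j\}$ in a given layer, put
$$
\theta^x_e=x_i^\top x_j,\qquad \ell_e(x)=Y_e\theta_e^x-\log(1-\rho+\rho\,\mathrm e^{\theta^x_e}),\qquad \ell(x)=\sum_e\ell_e(x).
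$$

**Algorithm 2 (with labels).**

1. From each layer compute a set $\hat S$ and an $n\times d$ matrix $\hat V$ whose rows vanish outside $\hat S$, in one of two ways.
   - *Search.* Maximize $\ell(x)$ over configurations with exactly $M=\lfloor p(B^*)s-s^{2/3}\rfloor$ nonzero rows. Take the support of the maximizer and its normalized rows.
   - *Degrees.* Assign each node the preference value whose expected degree is nearest to its observed degree. Let $\hat S$ be the nodes assigned $w_1$, or the empty set if there are more than $2s$ or fewer than $d$ of them. Apply $\mathrm{Spec}$ to the matrix $(Y_{ij}/\rho-1)$ on $\hat S$.
2. For layer $k$, let $\Omega_k=I_{\hat S}-\Pi_{\hat V}$, where $\Pi_{\hat V}$ projects onto the column space of $\hat V$.
3. Estimate $U$ by $\sqrt{n/d}$ times the bottom $d$ eigenvectors of $\sum_k\Omega_k$, and estimate $g$ by the corresponding inner product.

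Step 3 uses the alignment matrix of Zhang and Zha (2004). Neither algorithm needs initial values. Algorithm 1 and the degree version of Algorithm 2 run in polynomial time. The search version is exhaustive.

## 4 Theoretical Results

We begin with what the counts achieve. Put
$$
R_0=\frac{2(d-1)^2}{d\,\iota\,J}.
$$

**Proposition 1.** Suppose $\lambda\le1$. The spectral estimate has risk at most $C\log n\,(1/J+1/n)$. If $\log^3n\le J\le n/\log^2n$, the refined estimate has risk at most $(1+o(1))R_0$.

The main theorem says that below the threshold the labels cannot improve on this.

**Theorem 1 (nothing).** Suppose $\tau\le1-\delta$, and let $\varepsilon=\lambda+q+\rho\log^2n$, so that $\varepsilon\le n^{-c}$.

(a) Both $\mathcal I(Y)$ and $\mathcal I(A)$ equal $(1+O(\varepsilon))\,\iota J$. The conditional mutual information satisfies $\mathrm{MI}(U;Y\mid A)\le CnJ\varepsilon$.

(b) $\mathcal R(Y)\ge d^{-1}(1+C\sqrt J)^{-2}$. In particular, $\mathcal R(Y)\to1/d$ if $J\to0$.

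(c) If $\log^3n\le J\le n/\log^2n$, then $\mathcal R(Y)\sim\mathcal R(A)\sim R_0$.

In the range of part (c), a polynomial-time estimator that never sees a label is asymptotically Bayes optimal among all estimators that do. When $J$ is bounded, part (a) shows that the labels add only $O(n^{-c})$ nats per node.

**Theorem 2 (all).** Suppose $\tau\ge1+\delta$.

(a) $cJ^*/\log n\le\mathcal I(Y)\le\mathcal I(Y,W)\le CJ^*$.

(b) If $Kq\ge C\log n$, then
$$
\frac c{J^*}\le\mathcal R(Y,W)\le\mathcal R(Y)\le C\log n\Big(\frac1{J^*}+\frac1{n\rho}\Big),\tag{3}
$$
and the search version of Algorithm 2 attains the upper bound. If also $K\le q^{-2}$, the two ends of (3) differ by a factor $O(\log n)$.

(c) If $\tau$ exceeds a sufficiently large constant, then $\mathcal R(Y)\sim\mathcal R(Y,W)$ for every $K$ allowed by Assumption 2.

Since $J^*=J/q^2$, raising the edge density by an arbitrarily small fixed percentage across $\tau=1$ multiplies the information by a power of $n$.

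We next turn to computation. A monomial in the edge variables defines a graph in each layer. Let $\mathcal P$ be the span of the monomials for which every connected component, within each layer, has at most $1/\rho$ nodes. This space contains all polynomials of degree at most $1/\rho-1$ in each layer, whatever their total degree. Let $\mathcal R_{\mathcal P}=\inf_{F\in\mathcal P}E(F-g)^2$.

**Theorem 3 (computation).**

(a) If $\lambda\le c$, then $\mathcal R_{\mathcal P}\ge d^{-1}(1+C\sqrt J)^{-2}$. If $\lambda\to0$ and $J\to\infty$, then $\mathcal R_{\mathcal P}\ge(1-o(1))R_0$.

(b) If $\lambda\ge C\log n$ and $Kq\ge C\log n$, the degree version of Algorithm 2 attains the upper bound in (3).

Part (a) places no restriction on $\tau$. It therefore applies throughout the range $q^{-1}\log n\ll n\rho\ll q^{-2}$, where Theorem 2(c) shows that the labels are statistically as good as knowing $W$. It is an unconditional statement about $\mathcal P$. As usual, it is only evidence about general polynomial-time algorithms.

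**Corollary 1 (number of topics).** For the risk to tend to zero:

- if $\tau\le1-\delta$, then $J\to\infty$ is necessary and $J/\log n\to\infty$ is sufficient;
- if $\tau\ge1+\delta$, then $Kq\to\infty$ is necessary and $Kq\ge C\log n$ is sufficient;
- if $\lambda\le c$, then $J\to\infty$ is necessary for estimators in $\mathcal P$.

For example, take $q=n^{-1/3}$. Up to logarithms, $n$ topics are needed at $\tau=0.99$, while $n^{1/3}$ suffice at $\tau=1.01$.

These results also bear on initialization. When edge probabilities are polynomially small, the parameter space of Zhang et al. (2024) allows $O(\log n)$ preferences of constant size per node. If $Kq=O(\log n)$ and $\lambda\le1$, then $J\to0$. For $\tau\le1-\delta$, no procedure can then supply an initial value with small relative error in $U$. For $\lambda\le c$, no estimator in $\mathcal P$ is asymptotically better than ignoring the data.

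## 5 Discussion

In this model, whether the labels help is decided within a single layer. More topics reduce the error in either phase, but they do not move the threshold.

Several restrictions remain. We assume a common baseline, known laws, finitely many preference levels, and preferences that are independent of the positions and across topics. Correlated audiences could let one topic help to locate another and so move the threshold. The bound (3) loses a logarithm. For $\tau$ just above one, we have not proved the oracle rate when $K\gg q^{-2}$. Finally, the computational transition is located only between $\lambda=c$ and $\lambda=C\log n$.

## Supplement: Proofs

### S1 Preliminaries

We use the following published results.

- **Matrix concentration** (Tropp, 2012). Consider independent symmetric matrices of order at most $n$. If they are centered, have norms at most $b$, and their second moments sum to a matrix of norm at most $v$, then their sum has norm $O(\sqrt{v\log n}+b\log n)$ w.h.p. If they lie between $0$ and $I$ and their means sum to at least $\mu I$, then their sum is at least $\mu I/2$, except with probability $n\mathrm e^{-\mu/8}$.
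- **Procrustes bound** (Tu et al., 2016). For $X,X'$ with $d$ columns, $\min_O\|X'O-X\|_F^2\le C\|X'X'^\top-XX^\top\|_F^2/\sigma_d^2(X)$. Here and below, $O$ denotes an orthogonal matrix when it is not used as order notation.
- **Kernel spectra** (Rosasco, Belkin and De Vito, 2010). Take a bounded continuous positive semidefinite kernel and $n'$ independent points with a common law. The ordered eigenvalues of the kernel matrix, divided by $n'$, are w.h.p. within $C\sqrt{\log n/n'}$ of those of the integral operator.
- **Generalized Hölder inequality** (Finner, 1992). Let $F_D\ge0$ depend only on the independent variables indexed by $D$. If $c_D\ge0$ and $\sum_{D\ni j}c_D\le1$ for all $j$, then $E\prod_DF_D^{c_D}\le\prod_D(EF_D)^{c_D}$.

When discussing one layer we drop $k$. We write $S=\{i:W_i>0\}$, $S_a=\{i:W_i=w_a\}$ and $S^*=\bigcup_{a\in B^*}S_a$. By (1),
$$
|P_e-\rho|+|\nabla_iP_e|\le C\rho\,1\{e\subset S\}.\tag{4}
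$$
Given $U$, edges on disjoint pairs are independent, and two edges sharing a node have covariance $O(\rho^2q^3)$. Each variance is $\rho(1-\rho)(1+O(q^2))$. Bounding row sums shows that, for $\lambda\le1$,
$$
\big\|\operatorname{Cov}\{(Y_e)_e\mid U\}-\rho(1-\rho)I\big\|\le C\rho q.\tag{5}
$$

Define the linear score and its nominal information by
$$
Z_i=\sum_{j\ne i}\frac{A_{ij}-K\bar P_{ij}}{\rho(1-\rho)}\nabla_i\bar P_{ij},\qquad
\mathcal I_0=K\sum_{j\neq i}\frac{E|\nabla_i\bar P_{ij}|^2}{\rho(1-\rho)}=\frac{(n-1)\,\iota J}{n(1-\rho)}.
$$
Given $u_i$, the vector $\nabla_if(g_{ij})$ is isotropic in the tangent space, with mean square $\iota$. Also $E|\nabla_ig|^2=(d-1)/d$ for $i=1,2$. Hence, for $\lambda\le1$, (5) gives
$$
E|Z_i|^2=(1+O(q))\mathcal I_0,\qquad E\Big(\sum_{i=1}^2\nabla_ig^\top Z_i\Big)^2\sim\frac{2\iota J}d.\tag{6}
$$
The pair $\{1,2\}$ contributes only $O(J/n)$ to the second expression.

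**Lemma S1 (information inequality).** Let $\mathcal F$ be a linear space of statistics that contains the constants. Suppose there are random vectors $\Xi_1,\Xi_2$ with $E|\Xi_i|^2\le\mathcal J$ and
$$
E[\Xi_iF\mid U]=\nabla_iE[F\mid U]\qquad\text{for all }F\in\mathcal F.\tag{7}
$$
Then every $F\in\mathcal F$ has risk at least $d^{-1}(1+\sqrt{d\mathcal J})^{-2}$.

Suppose also that $\mathcal F$ contains the edge variables, $\lambda\le1$, $J\to\infty$ and $\mathcal J\le(1+o(1))\iota J$. Then the risk is at least $(1-o(1))R_0$.

*Proof.* We follow the integration by parts behind the van Trees inequality (Gill and Levit, 1995). As a function of $u_i$, $g$ is an eigenfunction of the spherical Laplacian with eigenvalue $-(d-1)$. Therefore (7) gives $E[F\,\nabla_ig^\top\Xi_i]=(d-1)E[Fg]$. Since $E[\Xi_i\mid U]=0$ and $Eg^2=1/d$,
$$
E\big[(F-g)\{\nabla_ig^\top\Xi_i-(d-1)g\}\big]=\frac{d-1}d.\tag{8}
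$$
The first claim follows from Cauchy–Schwarz and $|\nabla_ig|\le1$.

Under the additional conditions, applying (7) to $A_{ij}$ gives $E\,\Xi_i^\top Z_i=\mathcal I_0$. By (6), $E|\Xi_i-Z_i|^2=o(J)$. Sum (8) over $i=1,2$, and apply Cauchy–Schwarz and (6). The risk is at least
$$
(1-o(1))\frac{4(d-1)^2/d^2}{2\iota J/d}=(1-o(1))R_0.\qquad\square
$$

The true scores satisfy (7) for all statistics.

### S2 Proof of Proposition 1

We record two facts about $n'$ uniform positions, with $n^c\le n'\le n$. Let $\Pi$ project onto the top $d$ eigenvectors of a symmetric matrix $\mathsf M$. If all its other eigenvalues are at most $\mu-\gamma$, with $\gamma>0$, then expanding in eigenvectors gives
$$
\|(I-\Pi)U\|_F\le\|\mathsf MU-\mu U\|_F/\gamma.\tag{9}
$$
Let $V$ be $\sqrt{n'/d}$ times an orthonormal basis of the range of $\Pi$. W.h.p. $U^\top U=(n'/d)I+O(\sqrt{n'\log n})$. Write $\Pi U=VN$, so that $N^\top N=(d/n')U^\top\Pi U$. The orthogonal polar factor $O$ of $N$ then satisfies
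$$
\|VO-\Pi U\|_F\le C\Big(\sqrt{\log n}+\frac{\|(I-\Pi)U\|_F^2}{\sqrt{n'}}\Big).\tag{10}
$$
In particular, $\|VO-U\|_F^2\le C(\|(I-\Pi)U\|_F^2+\log n)$. Also $\|VV^\top-UU^\top\|_F\le2\sqrt{n'}\|VO-U\|_F$. By exchangeability, such bounds give bounds on the risk.

**Lemma S2.** W.h.p., every symmetric $\mathsf T$ with $\|\mathsf T-(f(g_{ij}))\|\le\eta n'$ satisfies
$$\min_O\|\mathrm{Spec}(\mathsf T)O-U\|_F^2\le C(n'\eta^2+\log n).$$

*Proof.* Let $\mathsf M_0=\mathsf H(f(g_{ij}))\mathsf H/n'$, and let $\mu$ be the eigenvalue of the kernel $f(u^\top v)$ on linear functions. Hoeffding's inequality gives $\|\mathsf M_0U-\mu U\|_F^2\le C\log n$.

Up to a constant and a uniform error $O(\rho)$, the kernel is a positive combination of kernels $\mathrm e^{\theta u^\top v}$ with $\theta>0$. By the Funk–Hecke formula, the eigenvalue of such a kernel on harmonics of degree $l$ is proportional to the modified Bessel function $I_{l+d/2-1}(\theta)$. It is positive and strictly decreasing in $l$.

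The matrix $\mathsf H$ removes the constant part of the kernel. By the result on kernel spectra, the $(d+1)$th eigenvalue of $\mathsf M_0$ is at most $\mu-c$. For small $\eta$, apply (9) and (10) to $\mathsf{HTH}/n'$. For other $\eta$ the claim is trivial. $\square$

**The spectral estimate.** We may assume $J\ge\log n$. Given $(U,W)$, matrix Bernstein gives
$$\Big\|A-\sum_kP^{(k)}\Big\|\le C\sqrt{Kn\rho\log n}.$$
Given $U$, the matrices $P^{(k)}-\bar P$ are independent and have norm at most $Cn\rho$. By (4), their second moments have absolute row sums at most $Cn^2\rho^2q^3\le Cn\rho$. Since $\lambda\le1$, we have $K=J/(\lambda q^2)\ge n\rho\log n$. Their sum therefore obeys the same bound. Thus w.h.p.
$$\|\mathsf T-(f(g_{ij}))\|\le Cn\eta+C,\qquad \eta=\sqrt{\log n/J},$$
and Lemma S2 proves the first claim.

**The refined estimate.** Put $n'=n-2$. Call a term *negligible* if its $L^2$ norm on an event of high probability is $o(J^{-1/2})$. In the stated range, $\eta^2$ and $\sqrt{\log n/n}$ are negligible. Rotate the pilot by the matrix $O$ in (10), so that $\sum_j|\tilde u_j-u_j|^2\le Cn\eta^2$. This only rotates the criteria.

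Write $\zeta_{ij}=\mathsf T_{ij}-f(g_{ij})=\zeta'_{ij}+\zeta''_{ij}$, where $\zeta'_{ij}=\mathsf T_{ij}-E[\mathsf T_{ij}\mid U,W]$. Since $Kq^2\ge J$, Bernstein's inequality gives $|\zeta''_{ij}|\le C\eta$ w.h.p. For $i=1,2$, the variables $\zeta'_{ij}$ are independent of the pilot given $(U,W)$. Let $b_j$ be bounded coefficients depending on $U$ and the pilot. Then $n'^{-1}\sum_j\zeta'_{ij}b_j$ is $O(\eta)$ w.h.p., and its conditional variance is at most $C\sum_jb_j^2/(nJ)$.

Apply these bounds and Hoeffding's inequality on a polynomially fine net. They show that $\mathcal C_i$ is w.h.p. within $C\eta$, in $C^2$ norm, of
$$
v\mapsto\text{const}-\tfrac12E_u\{f(v^\top u)-f(u_i^\top u)\}^2.
$$
Because $f'\ge c$, this function lies at least $c|v-u_i|^2$ below its maximum, which is attained at $u_i$. Its Hessian there is $-\iota I/(d-1)$. Hence
$$
\hat u_i-u_i=\frac{d-1}\iota\nabla\mathcal C_i(u_i)+O(\eta^2+1/n),
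$$
where
$$
\nabla\mathcal C_i(u_i)=\frac1{n'}\sum_j\zeta_{ij}\nabla\Psi(u_i,\tilde u_j)+\frac1{n'}\sum_j\{f(g_{ij})-\Psi(u_i,\tilde u_j)\}\nabla\Psi(u_i,\tilde u_j).
$$
In the first sum, replacing $\tilde u_j$ by $u_j$ costs $O(\eta^2)$ through $\zeta''$, and $O(\eta J^{-1/2})$ in $L^2$ through $\zeta'$. Both costs are negligible.

By Taylor's theorem, the second sum equals $n'^{-1}\sum_jb_j^\top(\tilde u_j-u_j)+O(\eta^2)$, where the bounded vectors $b_j$ depend only on $U$. By (10), we may replace the pilot by $\Pi U$ at negligible cost.

Let $(\mu_l,z_l)_{l\le d}$ be the top eigenpairs of $\mathsf M_0$, with projector $\Pi_0$. The proof of Lemma S2 shows that they are separated from the other eigenvalues, and that $\|\Pi_0U-U\|_F\le C\sqrt{\log n}$. Put $\mathsf E=\mathsf{HTH}/n'-\mathsf M_0$. The resolvent expansion gives, in operator norm,
$$
\Pi=\Pi_0+\sum_{l\le d}(\mathsf G_l\mathsf Ez_lz_l^\top+z_lz_l^\top\mathsf E\mathsf G_l)+O(\eta^2),
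$$
where $\mathsf G_l$ is the bounded inverse of $\mu_l-\mathsf M_0$ on the range of $I-\Pi_0$. What remains of the second sum is a bounded combination of boundedly many terms $x^\top\mathsf Ey$, with unit vectors $x,y$ depending only on $U$. By (5), each has second moment at most $C/(nJ)+C/n^2$, and so is negligible.

We conclude that $\hat u_i-u_i=(d-1)Z_i/(\iota J)$ up to a negligible term. By (6), the risk is at most
$$(1+o(1))\frac{(d-1)^2}{\iota^2J^2}\cdot\frac{2\iota J}{d}=(1+o(1))R_0.\qquad\square$$

### S3 Proof of Theorem 1

Let $P^x_e$ be the edge probability determined by $\theta_e^x$, and let $\theta_e=W_iW_jg_{ij}$ be the true interaction.

**Lemma S3 (likelihood inside an audience).** For any $\tau$, the following hold w.h.p. First, $|S_a|=p_as+O(\sqrt{s\log n})$. Second, for every $T\subset S$,
$$
\sum_{e\subset T}\mathrm{kl}(P_e,\rho)\le s\rho\,(\Gamma|T|-c|T\setminus S^*|)+o(s^2\rho),\tag{11}
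$$
with equality up to $o(s^2\rho)$ when $T=S^*$. Third, for every configuration $x$, with $T=S\cap\operatorname{supp}x$,
$$
\sum_{e\subset S}\ell_e(x)=\sum_{e\subset T}\{\mathrm{kl}(P_e,\rho)-\mathrm{kl}(P_e,P^x_e)\}+o(s^2\rho+sL).\tag{12}
$$

*Proof.* The first claim is Bernstein's inequality. We have $\mathrm{kl}(P_e,\rho)=\rho h(\theta_e)+O(\rho^2)$. By rotation invariance and Hoeffding's inequality, for all $a,b$ and all $i\in S_a$,
$$\sum_{j\in S_b\setminus\{i\}}h(\theta_{ij})=sp_bH_{ab}+o(s).$$
Let $y_a=|T\cap S_a|/|S_a|$. Since $h\ge0$, the sum of $h(\theta_{ij})$ over ordered pairs in $(T\cap S_a)\times(T\cap S_b)$ is at most $s^2p_ap_bH_{ab}\min(y_a,y_b)+o(s^2)$. Therefore
$$
\sum_{e\subset T}h(\theta_e)\le s^2\int_0^1G(\{a:y_a>t\})\,dt+o(s^2),
$$
with asymptotic equality for $T=S^*$. Every maximizer in (2) lies in $B^*$, so $G(B)\le\Gamma p(B)-c\,p(B\setminus B^*)$ for all $B$. Integrating proves (11).

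The error in (12) is exactly $\sum_{e\subset S}(Y_e-P_e)\theta_e^x$. This is a sum of $d$ forms, each multilinear in one coordinate of the vectors $x_i$. The absolute value of each form is largest at a vertex of the cube $[-\max_aw_a,\max_aw_a]^S$. Bernstein's inequality and a union bound over the $2^{|S|}$ vertices bound the error by $C(s\sqrt{s\rho}+s)=o(s^2\rho+sL)$. $\square$

For the rest of this section, $\tau\le1-\delta$. Thus $s\rho\le L/\Gamma$ and $\lambda\le Cq\log n$.

**Lemma S4 (posterior overlap).** Fix $\mathcal V\subset[n]$. Draw two independent samples from the conditional law of $(W_j)_{j\in\mathcal V}$ given $U$ and the edges inside $\mathcal V$. The number $N$ of nodes in both supports satisfies $\rho N\le C\varepsilon$ w.h.p., uniformly in $\mathcal V$.

*Proof.* By Bayes' rule, one sample may be replaced by the truth. We use the planting argument of Achlioptas and Coja-Oghlan (2008). Let $\mathcal Z$ be the likelihood ratio of the graph on $\mathcal V$, given $U$, relative to independent Bernoulli$(\rho)$ edges. Then $\mathrm{pr}(\mathcal Z\le z)\le z$.

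The ratio $\mathcal Z$ is a prior average over candidates $W'$. Let $\mathcal Z_t$ be the contribution of candidates whose support meets $S$ in $t$ nodes. The conditional probability that $N=t$ is $\mathcal Z_t/\mathcal Z$. Given $U$, $W$ and the edges inside $S$, the likelihood factors of all other pairs are independent with mean one.

Let $\mathcal E$ be the event of Lemma S3, on which $|S|\le2s$. A pair inside the overlap has a likelihood factor whose mean given $(U,W)$ is at most $1+C\rho$. Hence
$$
E[\mathcal Z_t1_{\mathcal E}]\le\Big(\frac{2\mathrm e\,sq}t\,\mathrm e^{C\rho t}\Big)^t.
$$
The expression in parentheses is log-convex in $t$. At $t=2\mathrm e^4sq$ it equals $\mathrm e^{-3+O(\lambda)}$. At $t=\gamma s$ it is at most $(2\mathrm e/\gamma)q^{1-C\gamma/\Gamma}$, which tends to zero for a small fixed $\gamma$. So $E[\mathcal Z_t1_{\mathcal E}]\le\mathrm e^{-2t}$ between these two values.

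For $t>\gamma s$, we use (11) and (12) instead:
$$
E[\mathcal Z_t1_{\mathcal E}]\le2^{2s}q^t\exp\{s\rho\Gamma t+o(sL)\}\le\exp\{-\delta Lt+o(sL)\}\le\mathrm e^{-2t}.
$$
With $N_0=2\mathrm e^4sq+\log^2n$, it follows that
$$
\mathrm{pr}(N\ge N_0)\le\mathrm{pr}(\mathcal E^c)+\mathrm e^{-N_0}+\mathrm e^{N_0}\sum_{t\ge N_0}\mathrm e^{-2t}.
$$
Finally, $\rho N_0\le C\varepsilon$. $\square$

Fix $i\notin\mathcal V$, and let $Q$ be the product Bernoulli$(\rho)$ law on $\{0,1\}^{\mathcal V}$. Let $r$ be the $Q$-density of the row $(Y_{ij})_{j\in\mathcal V}$, given $U$ and the edges inside $\mathcal V$. Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, and put $\bar\phi_j=(\bar P_{ij}-\rho)/\sqrt{\rho(1-\rho)}$.

**Lemma S5 (one-row expansion).** We have $r\ge1-q$, and
$$
E\|r-1\|_Q^2\le\sum_{j\in\mathcal V}E\bar\phi_j^2+Cq^2\lambda\varepsilon,\qquad
E\|\nabla_ir\|_Q^2\le\sum_{j\in\mathcal V}E|\nabla_i\bar\phi_j|^2+Cq^2\lambda\varepsilon.
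$$

*Proof.* Let $\pi$ be the posterior in Lemma S4, and let $\langle\cdot\rangle$ denote its expectation. It does not depend on $u_i$. Put $\chi_j=(Y_{ij}-\rho)/\sqrt{\rho(1-\rho)}$. Let $\phi_j^a$ be $(P_{ij}-\rho)/\sqrt{\rho(1-\rho)}$ evaluated at $W_i=w_a$. Then
$$
r=1-q+q\sum_ap_ar^a,\qquad r^a=\Big\langle\prod_{j\in\mathcal V}(1+\phi^a_j\chi_j)\Big\rangle\ge0.
$$

The products $\prod_{j\in\alpha}\chi_j$ are orthonormal in $L^2(Q)$. By (4), the coefficient of such a product in $r^a$ is at most $(C\rho)^{|\alpha|/2}\pi(\alpha\subset S)$ in absolute value, and so is its gradient. Moreover,
$$E\sum_{|\alpha|=t}\pi(\alpha\subset S)^2=E\binom Nt.$$
The terms of order $t$ in $r^a$, or in $\nabla_ir^a$, therefore have expected squared norm at most
$$
E(C\rho N)^t/t!.\tag{13}
$$

We may restrict these expectations to the event $\rho N\le C\varepsilon$. Indeed, $E\,\mathrm e^{2C\rho|S|}\le\mathrm e^{C's\rho}\le n^{C''}$. By Cauchy–Schwarz and Lemma S4, the complementary event contributes less than any fixed power of $1/n$. Summing (13) over $t\ge1$ gives $E\|r^a-1\|_Q^2\le C\varepsilon$.

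Once the row is observed, the posterior probability of $W_i=w_a$ is $qp_ar^a/r$. Its mean squared deviation from $qp_a$ is
$$q^2p_a^2\,E\int\frac{(r^a-r)^2}{r}\,dQ\le Cq^2\varepsilon.$$
This holds for every node and every set. Applying it to $j\in\mathcal V$ and $\mathcal V\setminus\{j\}$ yields
$$
E\{\pi(W_j=w_a)-qp_a\}^2\le Cq^2\varepsilon,\qquad EN=\sum_jE\,\pi(j\in S)^2\le Cnq^2.\tag{14}
$$

By (13) and (14), the terms of order at least two in $r$ contribute at most $Cq^2\varepsilon\rho\,EN\le Cq^2\lambda\varepsilon$. The coefficient of $\chi_j$ in $r$ has mean $\bar\phi_j$ given $U$. It differs from that mean by at most $Cq\sqrt\rho\sum_a|\pi(W_j=w_a)-qp_a|$. By (14), the variances of these coefficients sum to at most $Cq^2\lambda\varepsilon$. The same statements hold for the gradients. $\square$

**Proof of (a).** Given $U$, the layers are independent, and the law of the edges not incident to node 1 does not involve $u_1$. Taking $\mathcal V=[n]\setminus\{1\}$ in Lemma S5 gives
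$$
\mathcal I(Y)=K\,E\int\frac{|\nabla_1r|^2}r\,dQ\le\frac{\mathcal I_0+CJ\varepsilon}{1-q}.
$$
The score of $A$ has expected inner product $\mathcal I_0$ with $Z_1$. Hence, by (6),
$$\mathcal I(Y)\ge\mathcal I(A)\ge\frac{\mathcal I_0^2}{E|Z_1|^2}\ge(1-Cq)\mathcal I_0.$$
This proves the claim about Fisher information.

Let $\mathbb P_U$ be the law of $Y$ given $U$, and let $\mathbb M_U$ be the product law with the same marginals. Under $\mathbb M_U$, the conditional law of $Y$ given $A$ does not depend on $U$. By the chain rule, $\mathrm{MI}(U;Y\mid A)\le E\,\mathrm{KL}(\mathbb P_U\|\mathbb M_U)$.

Reveal each layer one node at a time, and let $r_i$ be the density above for $\mathcal V=[i-1]$. Because the marginals agree,
$$
E\,\mathrm{KL}(\mathbb P_U\|\mathbb M_U)=K\sum_iE\Big\{\int r_i\log r_i\,dQ-\sum_{j<i}\mathrm{kl}(\bar P_{ij},\rho)\Big\}.
$$
Since $r_i\ge1-q$, the integral is at most $\|r_i-1\|_Q^2/\{2(1-q)\}$. Also $\mathrm{kl}(\bar P_{ij},\rho)\ge(1-Cq^2)\bar\phi_j^2/2$ and $\sum_j\bar\phi_j^2\le Cq^2\lambda$. By Lemma S5, each summand is at most $Cq^2\lambda\varepsilon$, so the total is at most $CnJ\varepsilon$.

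**Proof of (b) and (c).** Apply Lemma S1 with the true scores and part (a). For the upper bound in (c), use Proposition 1 and $\mathcal R(Y)\le\mathcal R(A)$. $\square$

### S4 Proof of Theorem 2

**Lemma S6 (one layer).** If $\tau\ge1+\delta$, the search step satisfies, w.h.p.,
$$
|\hat S\,\triangle\,S^*|=o(s),\qquad \min_O\|\hat VO-I_{\hat S}U\|_F^2\le\min\{o(s),\,C\log n/\rho\}.\tag{15}
$$

*Proof.* Here $s\log n\le Cs^2\rho$, and w.h.p. $M\le|S^*|\le M+o(s)$. For a candidate $x$, put $T=S\cap\operatorname{supp}x$ and $t=M-|T|$.

*Consistency.* Given $(U,W)$, the variable $\exp\sum_{e\not\subset S}\ell_e(x)$ has mean one. Restrict directions to a net of mesh $1/\log n$. The number of candidates with a given $t$ is then at most
$$2^{2s}\binom nt(C\log n)^{dM}\le\exp\{tL+o(sL)\}.$$
W.h.p. every set of $M$ nodes spans at most $Cs^2\rho$ edges, so rounding to the net changes the sum by $o(s^2\rho)$. Markov's inequality and a union bound now give, for all candidates,
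$$\sum_{e\not\subset S}\ell_e(x)\le tL+o(s^2\rho).$$
Combining this with Lemma S3,
$$
\ell(x)\le s\rho\Gamma M-t(s\rho\Gamma-L)-cs\rho|T\setminus S^*|-\sum_{e\subset T}\mathrm{kl}(P_e,P^x_e)+o(s^2\rho).
$$
The true configuration, restricted to $M$ nodes of $S^*$, achieves $s\rho\Gamma M-o(s^2\rho)$. Since $s\rho\Gamma-L\ge cs\rho$, the maximizer $\hat x$ satisfies
$$
t=o(s),\qquad|T\setminus S^*|=o(s),\qquad\sum_{e\subset T}(\theta^{\hat x}_e-\theta_e)^2=o(s^2).\tag{16}
$$
In particular $|T\,\triangle\,S^*|=o(s)$, so w.h.p. $\sum_{j\in T}u_ju_j^\top\succeq csI$.

*Rate.* Given a candidate $x$, let $x^\circ$ equal the true vectors $W_iu_i$ on $T$ and on the first $t$ nodes of $S^*\setminus T$, and let it vanish elsewhere. This is also a candidate. On every pair where $\theta^x$ and $\theta^{x^\circ}$ differ, $\theta^{x^\circ}$ equals the truth. Computing Hellinger affinities gives
$$
E\big[\mathrm e^{\{\ell(x)-\ell(x^\circ)\}/2}\mid U,W\big]\le\exp\Big\{-c\rho\sum_e(\theta^x_e-\theta_e^{x^\circ})^2\Big\}.
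$$
A net of mesh $n^{-3}$ yields $\mathrm e^{Cs\log n}$ candidates and approximates $\ell$ within $O(1)$. Since $\ell(\hat x)\ge\ell(\hat x^\circ)$, a union bound gives w.h.p.
$$
\sum_e(\theta_e^{\hat x}-\theta_e^{\hat x^\circ})^2\le Cs\log n/\rho.\tag{17}
$$
Each of the $t$ added nodes contributes at least $cs$ to this sum, through its pairs with $T$. Thus $t\le C\log n/\rho$.

Now apply the Procrustes bound on $T$, using (16) and (17). The diagonal adds only $O(s)$ to the squared Gram error. Normalizing the rows is Lipschitz, because their lengths are bounded below. The $t$ rows outside $S$ add at most $4t$. This proves (15). $\square$

**Lemma S7 (random subsets).** Let $D$ be a random set, independent of the independent variables $(u_j)$, with $\mathrm{pr}(j\in D)\le\kappa$ for all $j$. Let $\bar F=\sum_D\mathrm{pr}(D)F_D$, where $F_D$ depends only on $(u_j)_{j\in D}$. Then $\operatorname{Var}\bar F\le\kappa\,EF_D^2$. If $0\le F_D\le1$, then $\mathrm{pr}(|\bar F-E\bar F|>t)\le2\mathrm e^{-2t^2/\kappa}$.

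*Proof.* For $\alpha\ne\emptyset$, the Hoeffding component of $\bar F$ indexed by $\alpha$ is $\sum_{D\supset\alpha}\mathrm{pr}(D)F_{D,\alpha}$. By Cauchy–Schwarz, its second moment is at most $\kappa\sum_D\mathrm{pr}(D)EF_{D,\alpha}^2$. Summing over $\alpha$ proves the first claim.

Finner's inequality with $c_D=\mathrm{pr}(D)/\kappa$, followed by Hoeffding's lemma, gives $E\,\mathrm e^{z(\bar F-E\bar F)}\le\mathrm e^{z^2\kappa/8}$. This proves the second claim, which is a weighted form of the read-$k$ bound of Gavinsky, Lovett, Saks and Srinivasan (2015). $\square$

**Lemma S8 (pooling).** Suppose Step 1 of Algorithm 2 is permutation equivariant, has $|\hat S|\le2s$, and satisfies (15) with probability at least $1-n^{-4}$. Here $S^*$ may correspond to any fixed nonempty set of levels. If $Kq\ge C\log n$, then Algorithm 2 attains the upper bound in (3).

*Proof.* For one layer, put $\Delta=\Omega U$. The matrix $\Omega$ is an orthogonal projector that annihilates $\hat V$. Hence
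$$E\|\Delta\|_F^2\le\min\{o(s),C\log n/\rho\}.$$
Orthogonal and permutation symmetry give $E[\Delta_i\mid u_i]=\mu u_i$ for each row, where $\mu=E\|\Delta\|_F^2/n=o(q)$.

Enlarge $S\cup\hat S$, by adding uniformly chosen nodes, to a set $D$ of size $\min(n,|S|+\lceil2s\rceil)$. Given $(U,S)$, the nodes outside $S$ are exchangeable in the layer. Thus $D\setminus S$ is uniform, and $(S,D)$ is independent of $U$. Given $(U,D)$, the law of $(\hat S,\Delta)$ depends on $U$ only through the rows in $D$. Also $\mathrm{pr}(i\in D)\asymp q$, and $\mathrm{pr}(j\in D\mid i\in D)\le Cq$ for $j\ne i$.

*Residual.* The row $\Delta_i$ vanishes unless $i\in D$. Apply Lemma S7 conditionally on $u_i$ and on $i\in D$. This gives
$$E\big|E[\Delta_i\mid U]-\mu u_i\big|^2\le Cq^2E|\Delta_i|^2.$$
The layers are independent given $U$, so
$$
E\Big\|\sum_k\Omega_kU-K\mu U\Big\|_F^2\le C(K+K^2q^2)\log n/\rho.\tag{18}
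$$

*Gap.* By symmetry, $\mathrm{pr}(i\in\hat S\mid u_i)=E|\hat S|/n\ge cq$. The tail bound in Lemma S7, under the same conditioning, shows that w.h.p. $E[I_{\hat S}\mid U]\succeq cqI$.

On the event (15), w.h.p. $\|\hat VO-I_{S^*}U\|_F^2=o(s)$ and $\hat V^\top\hat V\succeq csI$. For a unit vector $z$ with $U^\top z=0$, it follows that
$$
z^\top\Pi_{\hat V}z\le\frac Cs|U^\top I_{S^*}z|^2+o(1)|I_Dz|^2.
$$
Given $U$, the vector $U^\top I_{S^*}z$ has mean zero and mean square at most $q$, while $E|I_Dz|^2\le Cq$. By Markov's inequality, outside a set of $U$ of probability $O(n^{-2})$, the exceptional event has conditional probability at most $n^{-2}$. Hence $E[\Omega\mid U]\succeq cqI$ on the orthogonal complement of the columns of $U$.

By matrix concentration, the $(d+1)$th smallest eigenvalue of $\sum_k\Omega_k$ is at least $cKq$, except with probability $O(n^{-2})$. Apply (9) and (10) to $-\sum_k\Omega_k$, and use (18) and $\mu=o(q)$. The risk is at most
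$$
C\,\frac{(K+K^2q^2)\log n}{n\rho K^2q^2}+\frac{C\log n}n\le C\log n\Big(\frac1{J^*}+\frac1{n\rho}\Big).\qquad\square
$$

**Proof of (a) and (b).** A direct calculation gives
$$\mathcal I(Y,W)=K(n-1)E[P_{12}(1-P_{12})W_1^2W_2^2(1-g^2)]\le CJ^*.$$
So $\mathcal R(Y,W)\ge c/(1+J^*)$ by Lemma S1. In part (b) we have $J^*\ge1$, and Lemmas S6 and S8 give the upper bound in (3).

Now take $K=\lceil C\log n/q\rceil\le q^{-2}$. Then $\mathcal R(Y)\le C\log n/J^*\to0$, and Lemma S1 forces $\mathcal I(Y)\ge cJ^*/\log n$. Both sides are linear in $K$, so this inequality holds for every $K$.

**Proof of (c).** Run the search on a layer with node $i$ removed, and count the edges from $i$ to $\hat S$. Condition on $U$, $W$ and the other edges. By Lemma S6 and Hoeffding's inequality, the mean of this count is w.h.p. $s\rho\{\Phi(W_i)+o(1)\}$, where
$$\Phi(w)=\sum_{b\in B^*}p_bE\,\mathrm e^{ww_bg}.$$
Since $g$ has a symmetric law, $\Phi$ is strictly increasing on $[0,\infty)$. The count therefore identifies $W_i$, except with probability $C\mathrm e^{-cs\rho}+n^{-b}$ for any fixed $b$. Substituting the recovered $W$ into the oracle estimator gives
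$$\mathcal R(Y)\le\mathcal R(Y,W)+CnK(\mathrm e^{-cs\rho}+n^{-b}).$$
For sufficiently large $\tau$ and $b$, the last term is $o(1/(1+J^*))$. $\square$

### S5 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** We construct vectors $\Xi_i$ that satisfy (7) on $\mathcal P$. Let $\beta$ be a connected graph with at least one edge. Write $v(\beta)$ for its number of nodes and $|\beta|$ for its number of edges. Put $m_\beta=E[\prod_{e\in\beta}(P_e-\rho)\mid U]$ and
$$
\xi_{\beta,k}=\frac{1\{W_{jk}=0\text{ for every node }j\text{ of }\beta\}}{(1-q)^{v(\beta)}}\prod_{e\in\beta}\frac{Y^{(k)}_e-\rho}{\rho(1-\rho)}.
$$
Define
$$
\Xi_i=\sum_k\ \sum_{\beta:\,v(\beta)\le1/\rho}\xi_{\beta,k}\,\nabla_im_\beta.
$$
Lemma S1 allows $\Xi_i$ to depend on the unobserved $W$.

The space $\mathcal P$ is spanned by the centered monomials $F_\alpha=\prod_{(e,k)\in\alpha}(Y^{(k)}_e-\rho)$ that obey the same restriction on components. Distinct components involve disjoint entries of $W$. Thus $E[F_\alpha\mid U]$ is the product of $m_\beta$ over the components $(\beta,k)$ of $\alpha$.

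On the event in the definition of $\xi_{\beta,k}$, all edges of layer $k$ that touch a node of $\beta$ are independent Bernoulli$(\rho)$ variables, independent of the other edges. Hence $E[\xi_{\beta,k}F_\alpha\mid U]$ vanishes unless $(\beta,k)$ is a component of $\alpha$. In that case it equals the product of $m_{\beta'}$ over the other components. The product rule for $\nabla_i$ now gives (7).

The same observation shows that the variables $\xi_{\beta,k}$ are orthogonal given $U$. Therefore
$$
E|\Xi_i|^2=K\sum_\beta\frac{E|\nabla_im_\beta|^2}{(1-q)^{v(\beta)}\{\rho(1-\rho)\}^{|\beta|}}.
$$
Only graphs containing $i$ contribute. The single edges contribute $\mathcal I_0/(1-q)^2$.

By (4), $|\nabla_im_\beta|\le(C\rho)^{|\beta|}q^{v(\beta)}$. There are $\binom{n-1}{v-1}v^{v-2}\le(Cn)^{v-1}$ trees on $v$ nodes that contain $i$. Every connected graph is obtained by adding edges to such a tree. Summing over the added edges gives a factor at most $(1+C\rho)^{v^2}\le\mathrm e^{Cv}$, because $v\le1/\rho$. When $\lambda\le c$, the graphs with $v\ge3$ therefore contribute at most
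$$
K\sum_{v\ge3}(Cn\rho)^{v-1}q^{2v}=Kq^2\sum_{v\ge3}(C\lambda)^{v-1}\le CJ\lambda.
$$
Thus $E|\Xi_i|^2\le\{1+C(q+\lambda)\}\mathcal I_0$, and both claims follow from Lemma S1.

**Proof of Theorem 3(b).** Given $W_i=w$, the degree of $i$ in one layer is binomial with $n-1$ trials and success probability
$$\rho+\rho q\Big\{\sum_bp_bE\,\mathrm e^{ww_bg}-1+O(\rho)\Big\}.$$
The means for different preference values are at least $cs\rho$ apart, and the variances are $O(n\rho)$. By Bernstein's inequality, a node is misclassified with probability at most $2\mathrm e^{-c\lambda}$. So $\hat S=S_1$ with probability at least $1-n^{-5}$.

On $S_1$, the layer is a latent position graph with the single level $w_1$. Matrix Bernstein verifies the hypothesis of Lemma S2, for the corresponding function $f$, with $\eta=C\sqrt{\log n/(s\rho)}$. Since $s\rho=\lambda/q\gg\log n$, (15) holds with $S_1$ in place of $S^*$. Lemma S8 completes the proof. $\square$

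**Proof of Corollary 1.** With probability $(1-q)^K$, node 1 prefers no topic, and the data are then independent of $u_1$. Hence $\mathcal R(Y)\ge(1-q)^K/d$, so $Kq\to\infty$ is necessary. If $\tau\ge1+\delta$ and $Kq\ge C\log n$, the right side of (3) is $O(1/\log n+q)$. The remaining claims follow from Proposition 1, Theorem 1(b) and Theorem 3(a). $\square$
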